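\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{exple}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\vep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Stochastic Weakly Convex Optimization\\ with Lipschitz Continuity Only at Proximal Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

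\begin{abstract}
We study stochastic weakly convex problems whose subgradients and noise may grow arbitrarily fast. Gao and Deng obtained an $\Oc(1/\sqrt K)$ rate with constant failure probability, assuming bounded level sets and either a known growth function or a uniformly accurate estimate of the Lipschitz constant. Their bound scales with the largest Lipschitz constant on a large ball. We first show that clipping with restarts needs neither the growth function nor the estimate, succeeds with high probability, and has a leading constant determined at nearly stationary points. Our main result, for weakly convex sample functions, removes the dependence on growth away from proximal points altogether. If the samples are $L$-Lipschitz in mean square within distance $r$ of the proximal points of a level set, then $\Oc(\rho\Delta L^2/\vep^4+\Delta/(\rho r^2))$ subgradients suffice with probability $1-\delta$, up to an additive term of order $\vep^{-2}\log^2(1/\delta)$. Here $\rho$ is the parameter of the Moreau envelope and $\Delta$ bounds its initial gap. Level sets may be unbounded. Both terms are optimal when $L^2\ge9\rho\Delta$.
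\end{abstract}

\section{Introduction}

We consider the composite problem
\begin{equation}
\min_{x\in\R^n}\ \psi(x):=f(x)+\omega(x),\qquad f(x):=\E_{\xi\sim\Xi}[f(x,\xi)],
\end{equation}
where $\omega$ has an inexpensive proximal map and both terms are weakly convex. Recall that $g$ is $\tau$-weakly convex when $g+\frac\tau2\|\cdot\|^2$ is convex. Stationarity is measured by the gradient of the Moreau envelope $\psi_{1/\rho}$. For globally $L$-Lipschitz problems with initial gap $\Delta$, stochastic model-based methods bring this gradient below $\vep$ with $\Oc(\rho\Delta L^2/\vep^4)$ samples \cite{DD}. Li and Pan \cite{LP} recently proved that this order is optimal, even for exact first-order oracles.

Global Lipschitz continuity already fails for phase retrieval, and in regression with an exponential link the subgradients grow exponentially. One remedy is a Bregman geometry fitted to the growth \cite{DDM,JBZ}. In Euclidean geometry, local Lipschitz continuity suffices for the deterministic subgradient method when level sets are bounded \cite{LZZS}, and certain prescribed growth bounds suffice in the stochastic case \cite{ZZZ}.

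Gao and Deng \cite[Theorems 4.2 and 5.2]{GD} treat stochastic problems of arbitrary growth. They prove that the squared envelope gradient decays as $\Oc(\mathsf G_\delta/\sqrt K)$ over $K$ iterations, with failure probability of order $\delta$. This guarantee has three limitations. First, it requires either a known growth function, or a second sample per iteration together with \emph{reference Lipschitz continuity}, a uniform bound on the variance of the sampled Lipschitz constant. For phase retrieval that variance typically grows like $\|x\|^2$. Second, the level sets must be bounded. Third, $\mathsf G_\delta$ is the largest Lipschitz parameter on a ball containing the envelope's level set at height of order $1/\delta$. Under exponential growth it is therefore exponential in $\delta^{-1/2}$ and in the norm of the starting point. We ask where in space Lipschitz continuity is actually needed.

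\subsection{Contributions}
\begin{enumerate}[leftmargin=*,label=\arabic*)]
\item In the model-based setting of \cite{GD}, we clip with the sample that defines the model and add a restart rule. No growth function, second sample or reference Lipschitz condition is needed. The rate $\Oc(1/\sqrt K)$ holds in expectation and, for large $K$, with failure probability $(K+1)\exp(-K^{1/7})$. The constant $\mathsf G_\delta$ is replaced by the root mean square Lipschitz constant at nearly stationary points (\textbf{Theorem \ref{thm:model}}, \textbf{Corollary \ref{cor:model}}).

\item Our main result (\textbf{Theorem \ref{thm:main}}) applies when the sample functions share a weak convexity modulus. It requires Lipschitz and moment bounds only on balls of radius $r$ around proximal points. With probability $1-\delta$, accuracy $\vep$ is reached after
\begin{equation}\label{eq:headline}
\Oc\Big(\frac{\rho\Delta L_0^2}{\vep^4}+\frac{\Delta}{\rho r^2}+\frac{L_0^2+\rho\Delta(1+L_1^2)}{\vep^2}\log^2\frac e\delta\Big)
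\end{equation}
subgradient evaluations. Here $L_0$ bounds the Lipschitz constant near stationary points, and $L_1$ lets it increase with the slope of $\psi$. Level sets may be unbounded and $\omega$ need not be Lipschitz. The size of the subgradients and of the noise outside these balls, for instance at the starting point, does not enter. For exponential regression, the dependence on the starting point drops from exponential to polynomial.

\item For $L_0^2\ge9\rho\Delta$, the first two terms of \eqref{eq:headline} give the minimax complexity at constant confidence (\textbf{Theorem \ref{thm:lower}}). The lower bound for the first term is that of \cite{LP}, and we prove the one for the second. In this regime, the complexity of the globally Lipschitz class persists exactly when $r\gtrsim\vep^2/(\rho L_0)$. We also show that weak convexity of the mean alone permits no bound like \eqref{eq:headline}.
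\end{enumerate}

\paragraph{Other related works}
The closest precedent for our main result is due to Asi and Duchi \cite[Theorem 2]{AD}. They prove almost sure stability of the stochastic proximal point method under a relative noise condition, from which our moment bound takes its form. That method solves a proximal problem for each sample exactly, whereas we use only subgradients and count all of them. Inexact proximal steps are analyzed under generalized smoothness in \cite{TMCR}. Xie \cite{Xie} bounds the number of calls to an approximate proximal oracle for weakly convex problems. The high-probability bounds of \cite{ZXJ} allow heavy-tailed noise but assume a Lipschitz objective. Fazla et al.\ \cite{FKUH} show that quadratically growing variance can force complexity $\vep^{-6}$. For convex problems with unbounded subgradients, see \cite{Grimmer,MJ,Kov,KM}.

Several of our tools are borrowed. Displacing the comparison point along the subgradient comes from the classical analysis of the normalized subgradient method \cite{Nes04,Grimmer}. Our inner loop is a form of dual averaging \cite{Nes09}, and spreading one update over small steps on the same sample appears in \cite{KL}. The concentration argument follows analyses of clipped methods \cite{GDG,NNEN}, and the restart rule is a doubling trick. The main new ingredient is \textbf{Lemma \ref{lem:key}}, which shows that the extra steps on a steep sample are paid for by a decrease of the envelope.

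\section{Preliminaries}

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $\partial$ for the Fr\'echet subdifferential, and we set $c/0=+\infty$ for $c>0$. If $g$ is $\tau$-weakly convex and $v\in\partial g(x)$, then $g(y)\ge g(x)+\ip v{y-x}-\frac\tau2\|y-x\|^2$ for all $y$. Consequently $\partial g$ is hypomonotone: $\ip{v-v'}{x-x'}\ge-\tau\|x-x'\|^2$ for $v'\in\partial g(x')$.

\paragraph{Assumptions}
The following conditions are in force throughout.
\begin{enumerate}[leftmargin=35pt,label=\textbf{A\arabic*:}]
\item We can draw i.i.d.\ samples from $\Xi$, and all oracles are jointly measurable.
\item $f$ is finite, $\omega$ is proper, closed and $\kappa$-weakly convex, and $\psi$ is closed and $(\tau+\kappa)$-weakly convex.
\item $\psi^\star:=\inf\psi>-\infty$.
\end{enumerate}

\paragraph{Envelope smoothing}
Fix $\rho>0$ with $\rho\ge4(\tau+\kappa)$. Let $\psi_{1/\rho}(x):=\min_y\{\psi(y)+\frac\rho2\|y-x\|^2\}$, and call the minimizer $\hat x$ the \emph{proximal point} of $x$. Our potential is $V:=\psi_{1/\rho}-\psi^\star\ge0$. It is differentiable, with $\nabla V(x)=\rho(x-\hat x)\in\partial\psi(\hat x)$ \cite{DD}. The definition gives
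\begin{equation}\label{eq:env}
V(x)=\psi(\hat x)-\psi^\star+\tfrac1{2\rho}\|\nabla V(x)\|^2,\qquad
V(y)-V(x)\le\tfrac\rho2\big(\|y-\hat x\|^2-\|x-\hat x\|^2\big).
\end{equation}
Given a starting point $x^1\in\dom\omega$ and a positive number $\Delta\ge V(x^1)$, put
\[
\Lc:=\{x\in\dom\omega:V(x)\le2\Delta\}.
\]
By \eqref{eq:env}, $\|\nabla V\|^2\le4\rho\Delta$ on $\Lc$. For any minimizer $x^\star$ we have $V(x^1)\le\frac\rho2\|x^1-x^\star\|^2$, however large $\psi(x^1)$ is. Our moment bounds will involve two constants $L_0,L_1\ge0$, and we abbreviate
\[
M:=L_0^2+\rho\Delta(1+4L_1^2).
\]

\begin{rem}\label{rem:rho}
Our bounds transfer to every $\rho'\in(\tau+\kappa,\rho]$. If $\hat x'$ is the proximal point for $\rho'$, hypomonotonicity gives $(\rho'-\tau-\kappa)\|\hat x-\hat x'\|\le(\rho-\rho')\|x-\hat x\|$. Hence $\|\nabla\psi_{1/\rho'}(x)\|\le\frac{\rho'}{\rho'-\tau-\kappa}\|\nabla V(x)\|$.
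\end{rem}

\paragraph{Model-based optimization}
A model-based step \cite{DD} replaces $f$ by a random convex model $f_x(\cdot,\xi)$, such as a linear, prox-linear or truncated model, and moves from $x$ to
\begin{equation}\label{eq:step}
x^+=\argmin_y\Big\{f_x(y,\xi)+\omega(y)+\frac\gamma2\|y-x\|^2\Big\}.
\end{equation}

\paragraph{Structure of the paper}
\textbf{Section \ref{sec:local}} treats general models. \textbf{Section \ref{sec:prox}} contains the main result, and \textbf{Section \ref{sec:lower}} the lower bounds. Proofs are given in the appendix.

\section{Weakly convex optimization under local Lipschitzness}\label{sec:local}

In this section the models need only be accurate in expectation.
\begin{enumerate}[leftmargin=35pt,label=\textbf{B\arabic*:}]
\item For $x,y\in\dom\omega$, the model $f_x(\cdot,\xi)$ is finite and convex, $\E f_x(x,\xi)=f(x)$, and $\E f_x(y,\xi)\le f(y)+\frac\tau2\|y-x\|^2$. We can evaluate a Lipschitz constant $\ell(x,\xi)$ of $f_x(\cdot,\xi)+\omega$ on $\dom\omega$.
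\item $\E[\ell(x,\xi)^2]\le L_0^2+L_1^2\|\nabla V(x)\|^2$ for all $x\in\Lc$.
\end{enumerate}
Condition \textbf{B1} holds in the unknown-Lipschitzness setting of \cite{GD}, with $\ell=\mathsf{Lip}(x,\xi)+L_\omega$ in the notation used there. For the subgradient model and $\omega=0$, it holds with $\ell=\|f'(x,\xi)\|$.

\textbf{Algorithm \ref{alg:model}} limits every step to length $R$. It also records the quantity $a$, which bounds the step length, and restarts with half the stepsize once the squares of these quantities exhaust a budget.

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Input} $x^1$, $K$, $\alpha>0$, $\eta_0>0$, $\theta\ge1$. Set $R=\alpha/(2\theta)$.\;
\For{runs $j=0,1,\dots$}{
Set $x=x^1$ and $\eta=\eta_j:=2^{-j}\eta_0$.\;
\Repeat{the sum of $a^2$ over this run is at least $\alpha^2$}{
Draw $\xi$. Set $\eta'=\min\{\eta,R/\ell(x,\xi)\}$ and $a=\eta'\ell(x,\xi)$.\;
Replace $x$ by the point $x^+$ of \eqref{eq:step} with $\gamma=\kappa+1/\eta'$.\;
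}}
Halt as soon as $K$ steps have been made in total. Return the run that maximizes $\eta_jK_j$, where $K_j$ is the number of steps in run $j$.
\caption{Clipped model-based method with restarts}\label{alg:model}
\end{algorithm}

\subsection{Stability of the iterations}

Both of our algorithms are analyzed through the following notion. Let $B>0$. We call a measurable function $X(x,\xi)$ \emph{$(B,h)$-controlled} if, for every $x\in\Lc$, there are a square-integrable random variable $A(\xi)$ and an integrable random variable $Y(\xi)\ge0$ with
\[
X(x,\xi)\le\min\{B,A+Y\}\quad\text{and}\quad\E[A+A^2/B+3Y]\le h(x).
\]

\begin{lem}\label{lem:conc}
Let $X$ be $(B,h)$-controlled with $h$ measurable, and let $x^k$ be determined by $\xi^1,\dots,\xi^{k-1}$. With probability at least $1-e^{-\theta}$, every $t$ with $x^1,\dots,x^t\in\Lc$ satisfies
\[
\sum_{k=1}^tX(x^k,\xi^k)\le\sum_{k=1}^th(x^k)+B\theta .
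\]
\end{lem}

The stepsize $\eta'$ is correlated with the model, so the step is biased. The next lemma shows that the bias is absorbed by the descent term and by the recorded quantity $a^2$.

\begin{lem}\label{lem:model}
Assume \textbf{B1}, \textbf{B2}, $\Delta\ge2\rho\alpha^2$ and $\eta\le\rho\alpha^2/(28\theta^2M)$. For one step of \textbf{Algorithm \ref{alg:model}}, the function $V(x^+)-V(x)-\rho a^2$ is $(\Delta/\theta,\,-\frac\eta4\|\nabla V\|^2)$-controlled.
\end{lem}

Let $\mathcal E_K$ be the average of $\|\nabla V\|^2$ over the points at which the returned run drew its samples.

\begin{thm}\label{thm:model}
Assume \textbf{B1} and \textbf{B2} with $\Delta\ge V(x^1)+2\rho\alpha^2$, and let $\eta_0\le\rho\alpha^2/(28\theta^2M)$. With probability at least $1-(K+1)e^{-\theta}$, all iterates of \textbf{Algorithm \ref{alg:model}} lie in $\Lc$ and
\[
\mathcal E_K\le\max\Big\{\frac{96\Delta L_0}{\alpha\sqrt K},\ \frac{16\Delta}{\eta_0K}\Big\}.
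\]
\end{thm}

For large $K$, the condition on $\eta_0$ can be met without knowing $\rho$ or $M$.

\begin{cor}\label{cor:model}
Fix any $\alpha>0$ and let $\Delta=V(x^1)+2\rho\alpha^2$. Assume \textbf{B1} and $\sup_{x\in\Lc}\E[\ell(x,\xi)^2]<\infty$. Define
\[
L_\star:=\lim_{t\downarrow0}\ \sup\big\{\E[\ell(x,\xi)^2]^{1/2}:x\in\Lc,\ \|\nabla V(x)\|\le t\big\},
\]
and take $\eta_0=K^{-1/3}$, $\theta=K^{1/7}$. For every $L>L_\star$ and all sufficiently large $K$,
\[
\mathbb P\Big\{\mathcal E_K>\frac{96\Delta L}{\alpha\sqrt K}\Big\}\le(K+1)e^{-K^{1/7}}.
\]
Moreover, $\limsup_{K\to\infty}\sqrt K\,\E[\mathcal E_K]\le96\Delta L_\star/\alpha$.
\end{cor}

\begin{rem}
The moment hypothesis of the corollary holds in both settings of \cite{GD}, because there the level sets are bounded and the constants $\mathsf G_\delta$ are finite. The growth of the Lipschitz constant now affects only how large $K$ must be. That threshold does depend on the noise near $x^1$, and the next section removes this dependence.
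\end{rem}

\section{Weakly convex optimization under proximal Lipschitzness}\label{sec:prox}

We now drop \textbf{B1} and \textbf{B2} and use weak convexity of the individual samples.
\begin{enumerate}[leftmargin=35pt,label=\textbf{C\arabic*:}]
\item Each $f(\cdot,\xi):\R^n\to\R$ is $\tau$-weakly convex. For a drawn $\xi$, we can evaluate subgradients $f'(y,\xi)\in\partial f(y,\xi)$ at points $y$ of our choice.
\end{enumerate}

\subsection{Proximal Lipschitz continuity}

For finite convex integrands with finite expectation, the subdifferential of the expectation consists of the means of integrable subgradient selections \cite{RW}. After adding a quadratic, this fact and the sum rule show that every $x$ admits a selection $g(\xi)$ with
\begin{equation}\label{eq:sel}
g(\xi)\in\partial f(\hat x,\xi),\qquad\nabla V(x)-\E g(\xi)\in\partial\omega(\hat x).
\end{equation}

\begin{definition}[Proximal Lipschitz continuity]
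Let $r>0$ and $\mu\ge0$. The problem is \emph{proximally Lipschitz} with parameters $(L_0,L_1,r,\mu)$ if, for every $x\in\Lc$, there are a selection \eqref{eq:sel} and random variables $L(\xi)\ge\|g(\xi)\|$ and $\nu(\xi)\ge0$ such that
\begin{equation}\label{eq:upper}
f(\hat x+z,\xi)\le f(\hat x,\xi)+L(\xi)\|z\|+\nu(\xi)\qquad\text{for all }\|z\|\le r,
\end{equation}
where $\E[L(\xi)^2]\le L_0^2+L_1^2\|\nabla V(x)\|^2$ and $\E[\nu(\xi)]\le\mu$.
\end{definition}

\begin{enumerate}[leftmargin=35pt,start=2,label=\textbf{C\arabic*:}]
\item The problem is proximally Lipschitz with parameters $(L_0,L_1,r,\mu)$.
\end{enumerate}

The basic case is $\nu=0$, with $L(\xi)$ a Lipschitz constant of $f(\cdot,\xi)$ on the ball of radius $r$ around $\hat x$. Then $L(\xi)\ge\|g(\xi)\|$ automatically. By \eqref{eq:env}, the centers of these balls satisfy $\psi(\hat x)\le\psi^\star+2\Delta$. On $\Lc$ itself, $\psi$ can be arbitrarily larger.

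\begin{exple}[Coercive problems]
Suppose that $\Lc$ is bounded and $\E\|f'(y,\xi)\|^2<\infty$ for each $y$. Then \textbf{C2} holds for every $r$, with $L_1=\mu=0$ and a finite $L_0$. To see this, let $\|y\|\le t$ and $g\in\partial f(y,\xi)$. One of the $2n$ points $v=\pm2t\sqrt n\,\mathbf e_j$ satisfies $\ip g{v-y}\ge t\|g\|$. Hypomonotonicity then gives $t\|g\|\le\|f'(v,\xi)\|\|v-y\|+\tau\|v-y\|^2$. So the Lipschitz constant of $f(\cdot,\xi)$ on any fixed ball is square-integrable.
\end{exple}

\begin{exple}[Exponential regression]\label{ex:exp}
Let $\omega=0$ and $f(x,i)=|e^{\ip{a_i}x}-b_i|$, where $i$ is uniform on $\{1,\dots,m\}$, $\|a_i\|=1$, $0\le b_i\le b$ and $b\ge1$. The samples are $b$-weakly convex, and level sets are unbounded when $m<n$. Since $0\le\psi^\star\le f(0)\le b$, we may take $\rho=4b$ and $\Delta=b(1+2\|x^1\|^2)$. For $x\in\Lc$ we then have $f(\hat x)\le3\Delta$. On the unit ball around $\hat x$, the function $f(\cdot,i)$ is $e(b+f(\hat x,i))$-Lipschitz, and $\E[f(\hat x,i)^2]\le mf(\hat x)^2$. Hence \textbf{C2} holds with
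\[
r=1,\qquad L_1=\mu=0,\qquad L_0=11\sqrt m\,\Delta .
\]
All parameters are polynomial in $\|x^1\|$. In contrast, the Lipschitz parameter in \cite{GD} is at least of order $\max_ie^{\ip{a_i}{x^1}}$, which can equal $e^{\|x^1\|}$.
\end{exple}

\subsection{Algorithm design and analysis}

Clipping a large subgradient discards part of the weight of its sample. Under \textbf{C2} we have no bound on how often this happens at the iterates. \textbf{Algorithm \ref{alg:main}} therefore moves a little, evaluates the same sample again, and continues until it has collected total weight $W=1$. A second exit test limits the influence of rare samples. The points $y$ need not lie in $\dom\omega$, and the proximal map of $\omega$ is called once per sample.

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Input} $x^1$, $K$, $\eta$, $R$, $r$. Set $\lambda=\min\{r/8,R\}/\eta$.\;
\For{$k=1,\dots,K$}{
Draw $\xi^k$. Set $P=0$, $W=0$, $S=0$.\;
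\Repeat{$W=1$ or $\eta^2(\|P\|^2+S)\ge R^2$}{
$y=x^k-4\eta P/(1+W)$,\quad $w=\min\{1-W,\ \lambda/\|f'(y,\xi^k)\|\}$,\quad $p=wf'(y,\xi^k)$\;
$P\leftarrow P+p$,\quad $W\leftarrow W+w$,\quad $S\leftarrow S+\|p\|^2$\;
}
$x^{k+1}=\argmin_y\{\ip Py+\omega(y)+\frac1{2\eta}\|y-x^k\|^2\}$\;
}
\caption{Subgradient method with repeated clipping}\label{alg:main}
\end{algorithm}

Every pass of the inner loop except the last adds $\lambda^2$ to $S$, so the loop terminates. Its output obeys a deterministic inequality, in which the only Lipschitz constant is the one at $\hat x$.

\begin{lem}\label{lem:key}
Assume \textbf{C1} and $\eta\tau\le1/256$. Fix $x$ and $\xi$, and let $g\in\partial f(\hat x,\xi)$, $L\ge\|g\|$ and $\nu\ge0$ satisfy \eqref{eq:upper}. The inner loop started at $x$ ends with
\[
\ip P{x-\hat x}\ \ge\ W\ip g{x-\hat x}+\eta(\|P\|^2+S)-48\eta L^2-\nu-2\tau\|x-\hat x\|^2 .
\]
\end{lem}

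The first term on the right replaces the noise at $x$ by the noise at $\hat x$. The second has a favorable sign. It pays for the quadratic error of the outer step, for the weight lost at an early exit, and for the additional evaluations. For $\theta\ge1$ we choose
\begin{equation}\label{eq:par}
R=\frac1{20\theta}\sqrt{\frac\Delta\rho},\qquad
\eta=\min\Big\{\frac1{26L_0}\sqrt{\frac\Delta{\rho K}},\ \frac\Delta{12\rho\mu K},\ \frac\Delta{10^4\theta^2M}\Big\}.
\end{equation}

\begin{lem}\label{lem:descent}
Assume \textbf{C1}, \textbf{C2} and \eqref{eq:par}. For one outer step $x\mapsto x^+$ of \textbf{Algorithm \ref{alg:main}}, the function $V(x^+)-V(x)+\frac{\rho\eta^2}8(\|P\|^2+S)$ is $(\frac\Delta{2\theta},h)$-controlled, where
\[
h(x)=-\frac\eta4\|\nabla V(x)\|^2+162\rho\eta^2L_0^2+3\rho\eta\mu .
\]
\end{lem}

\begin{thm}\label{thm:main}
Assume \textbf{C1} and \textbf{C2}, and run \textbf{Algorithm \ref{alg:main}} with any $K\ge1$ and the parameters \eqref{eq:par}. With probability at least $1-e^{-\theta}$, all iterates $x^k$ lie in $\Lc$,
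\[
\frac1K\sum_{k=1}^K\|\nabla\psi_{1/\rho}(x^k)\|^2\le\max\Big\{208L_0\sqrt{\frac{\rho\Delta}K},\ \ 96\rho\mu,\ \ \frac{8\cdot10^4\,\theta^2M}K\Big\},
\]
and the total number of subgradient evaluations is at most $K+1024\Delta/(\rho r^2)$.
\end{thm}

Let $\vep^2\le\rho\Delta$, $\mu\le\vep^2/(96\rho)$ and $\theta=\log(e/\delta)$. Then the average is at most $\vep^2$ for some $K=\Oc(\rho\Delta L_0^2/\vep^4+\theta^2M/\vep^2)$, which proves \eqref{eq:headline}.

\begin{rem}[Ordinary clipping]
If $8R\le r$, the inner loop always stops after one pass, and \textbf{Algorithm \ref{alg:main}} is the usual clipped proximal subgradient method. This is arranged by taking $\theta\ge\frac2{5r}\sqrt{\Delta/\rho}$. So the usual method also has a guarantee that is independent of growth away from the proximal points. Its bound contains $M\Delta/(\rho r^2\vep^2)$ in place of $\Delta/(\rho r^2)$.
\end{rem}

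\begin{rem}[Samples and evaluations]
The slack $\nu$ separates noise from nonsmoothness. Let $\omega=0$, and suppose that the selections \eqref{eq:sel} obey the relative noise condition $\operatorname{Var}(g)\le\sigma_0^2+\sigma_1^2\|\E g\|^2$ of \cite{AD}. Taking $L(\xi)=\|g(\xi)\|$ gives $L_0=\sigma_0$ and $L_1^2=1+\sigma_1^2$. Suppose also that the Lipschitz constants on balls of a fixed radius around the proximal points have mean at most $G$. For small $\vep$ we can use $r=\vep^2/(96\rho G)$ and $\mu=Gr$. The number of samples is then independent of $G$, and there are $\Oc(\rho\Delta G^2/\vep^4)$ additional evaluations. If the samples are $\beta$-smooth on those balls, we can use $r^2=\vep^2/(48\rho\beta)$ and $\mu=\beta r^2/2$, which gives $\Oc(\beta\Delta/\vep^2)$ additional evaluations.
\end{rem}

\section{Lower bounds under proximal Lipschitzness}\label{sec:lower}

Let $\mathcal P(\rho,\Delta,L_0,r)$ be the class of problems, in any dimension, with $\omega=0$, $\tau=\rho/4$, $x^1=0$ and $V(0)\le\Delta$ that satisfy \textbf{C1} and \textbf{C2} with $L_1=\mu=0$. An evaluation returns $f(y,\xi)$ and $f'(y,\xi)$. Let $N(\vep)$ be the least number of evaluations with which some randomized algorithm, on every problem in the class, returns a point satisfying $\|\nabla V\|\le\vep$ with probability at least $3/4$.

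\begin{thm}\label{thm:lower}
If $L_0\ge3\sqrt{\rho\Delta}$ and $0<\vep\le\sqrt{\rho\Delta}/2048$, then for every $r>0$
\[
N(\vep)=\Theta\Big(\frac{\rho\Delta L_0^2}{\vep^4}+\frac\Delta{\rho r^2}\Big),
\]
with universal constants.
\end{thm}

The two terms balance at $r=\vep^2/(\rho L_0)$, which is the length of one step of the optimally tuned subgradient method on a Lipschitz problem. Finally, \textbf{C1} cannot be replaced by weak convexity of the mean.

\begin{prop}\label{prop:sample}
Let $L_0\ge3\sqrt{\rho\Delta}$, $r\le\frac13\sqrt{\Delta/\rho}$ and $\vep<\sqrt{\rho\Delta}$. Consider any $N$ and any randomized algorithm that uses at most $N$ samples and $N$ evaluations. There is a problem on which its output has $\|\nabla V\|>\vep$ with probability at least $1/2$, although $\omega=0$, $f$ is convex and coercive, $V(0)\le\Delta$, the subgradient model satisfies \textbf{B1}, and \textbf{C2} holds with $L_1=\mu=0$.
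\end{prop}

\section{Conclusions}

For weakly convex samples, Lipschitz continuity and moment bounds are needed only on small balls around proximal points. The price of a small radius is the additive term $\Delta/(\rho r^2)$, which cannot be avoided in general. For models that are accurate only in expectation, clipping with restarts gives the $\Oc(1/\sqrt K)$ rate with high probability and no knowledge of the growth. \textbf{Theorem \ref{thm:main}} uses known problem parameters and a common weak convexity modulus, and we do not claim that its factor $\log^2(1/\delta)$ is optimal. It remains open to obtain its guarantee with the tuning-free parameter choice of \textbf{Corollary \ref{cor:model}}.

\appendix
\section*{Appendix}

\paragraph{Structure of the appendix}
The three sections below follow the order of the main text. In one-step arguments we write
\[
u=\hat x,\qquad d=x-u,\qquad D=\|d\|,\qquad s=\rho D=\|\nabla V(x)\|,\qquad\bar L^2=L_0^2+L_1^2s^2 .
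\]
For $x\in\Lc$ we have $D\le2\sqrt{\Delta/\rho}$ and $s^2/4+\bar L^2\le M$.

\section{Proof of results in Section \ref{sec:local}}

\subsection{Proof of Lemma \ref{lem:conc}}
The function $\phi(t)=\exp(\min\{t,1\})$ is $3$-Lipschitz and satisfies $\phi(t)\le1+t+t^2$ on $\R$. For $x\in\Lc$ this gives
\[
\E e^{X/B}\le\E\,\phi\big((A+Y)/B\big)\le1+\E[A+A^2/B+3Y]/B\le e^{h(x)/B}.
\]
Therefore $\exp\big(B^{-1}\sum_{k\le t}\mathbf 1\{x^k\in\Lc\}(X(x^k,\xi^k)-h(x^k))\big)$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, the probability that it ever exceeds $e^\theta$ is at most $e^{-\theta}$. \qed

\subsection{Proof of Lemma \ref{lem:model}}
Fix $x\in\Lc$, and put $F=f_x(\cdot,\xi)+\omega$ and $X=V(x^+)-V(x)-\rho a^2$. The objective in \eqref{eq:step} is $1/\eta'$-strongly convex. So for $y\in\dom\omega$,
\begin{equation}\label{eq:three}
F(x^+)+\tfrac\gamma2\|x^+-x\|^2+\tfrac1{2\eta'}\|x^+-y\|^2\le F(y)+\tfrac\gamma2\|y-x\|^2 .
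\end{equation}
Taking $y=x$ gives $\|x^+-x\|\le a\le R$. By \eqref{eq:env} and $\rho\alpha^2\le\Delta/2$,
\[
X\le\rho RD+\frac{\rho R^2}2\le\frac{\alpha\sqrt{\rho\Delta}}\theta+\frac{\rho\alpha^2}{8\theta^2}\le\frac\Delta\theta .
\]

Next let $Z=F(x)-F(u)$, so that $|Z|\le\ell D$. Take $y=u$ in \eqref{eq:three}, multiply by $\eta'$, and use $F(x^+)\ge F(x)-\ell\|x^+-x\|$. This yields
\[
\tfrac12(\|x^+-u\|^2-D^2)\le-\eta'Z+\tfrac12\eta\kappa D^2+\tfrac12a^2 .
\]
If $\eta'<\eta$, then $a=R$. In all cases we therefore have $(\eta-\eta')Z\le\frac12a^2+\eta^2\ell^2D^2/(2R^2)$, and so
\[
X\le-\rho\eta\big(Z-\tfrac\kappa2D^2\big)+Y,\qquad Y:=\frac{\eta^2\ell^2s^2}{2\rho R^2}.
\]
Strong convexity of the problem defining $u$ gives $\psi(x)-\psi(u)\ge\frac12(2\rho-\tau-\kappa)D^2$. With \textbf{B1}, it follows that $\E Z-\frac\kappa2D^2\ge(\rho-\tau-\kappa)D^2\ge\frac\rho2D^2$. Thus $X\le A+Y$ for $A:=-\eta s^2/2-\rho\eta(Z-\E Z)$. By \textbf{B2}, $\E A^2\le\eta^2s^2(s^2/4+\bar L^2)\le\eta^2s^2M$. Hence
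\[
\E\Big[A+\frac\theta\Delta A^2+3Y\Big]\le-\frac{\eta s^2}2+\eta^2s^2M\Big(\frac\theta\Delta+\frac{6\theta^2}{\rho\alpha^2}\Big)\le-\frac{\eta s^2}2+\frac{7\theta^2\eta^2s^2M}{\rho\alpha^2}\le-\frac{\eta s^2}4 .
\]
This is the required bound. \qed

\subsection{Proof of Theorem \ref{thm:model}}
There are at most $K$ runs. Give each its own independent sample sequence, which does not change the law of the algorithm. Apply \textbf{Lemmas \ref{lem:conc}} and \textbf{\ref{lem:model}} to each run, at a total failure probability of at most $Ke^{-\theta}$. Within a run, $\sum_ka_k^2\le\alpha^2+R^2\le2\alpha^2$. Number the iterates of run $j$ from $1$. Induction on $t\le K_j$ shows that they stay in $\Lc$ and that
\begin{equation}\label{eq:run}
V(x^{t+1})+\frac{\eta_j}4\sum_{k=1}^t\|\nabla V(x^k)\|^2\le V(x^1)+2\rho\alpha^2+\Delta\le2\Delta .
\end{equation}

Let $J$ be the index of the last run, and let $j^*$ be the least $j$ with $\eta_j\le\alpha/(3L_0\sqrt K)$. We claim that $J\le j^*$ outside a further event of probability $e^{-\theta}$. This is trivial if $j^*\ge K$. Otherwise consider run $j^*$ and put $\eta=\eta_{j^*}$. The function $a^2=\min\{R^2,\eta^2\ell^2\}$ is $(R^2,3\eta^2\bar L^2)$-controlled, with $A=0$. By \textbf{Lemma \ref{lem:conc}} and \eqref{eq:run}, throughout this run
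\[
\sum_ka_k^2\le3\eta^2KL_0^2+24\eta L_1^2\Delta+R^2\theta\le\frac{\alpha^2}3+\frac{6\eta M}\rho+\frac{\alpha^2}4<\alpha^2 .
\]
So the run is never restarted, which proves the claim. In particular, $\eta_J\ge\min\{\eta_0,\alpha/(6L_0\sqrt K)\}$.

Finally, let $T=\max_j\eta_jK_j$. Then $K=\sum_{j\le J}K_j\le T\sum_{j\le J}\eta_j^{-1}\le2T/\eta_J$. By \eqref{eq:run}, $\mathcal E_K\le8\Delta/T\le16\Delta/(\eta_JK)$. \qed

\subsection{Proof of Corollary \ref{cor:model}}
Choose $t>0$ so that the supremum in the definition of $L_\star$ is at most $L$. Then \textbf{B2} holds with $L_0=L$ and $L_1^2=t^{-2}\sup_\Lc\E\ell^2$. Since $\eta_0\theta^2=K^{-1/21}\to0$, \textbf{Theorem \ref{thm:model}} applies for large $K$. Its second term equals $16\Delta K^{-2/3}$ and is eventually the smaller one. This proves the tail bound.

On every sample path, all iterates lie within distance $K\alpha$ of $x^1$. By \eqref{eq:env}, $\mathcal E_K=\Oc(K^2)$ deterministically. The failure event thus contributes $o(K^{-1/2})$ to the expectation, and letting $L\downarrow L_\star$ finishes the proof. \qed

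\section{Proof of results in Section \ref{sec:prox}}

\subsection{Proof of Lemma \ref{lem:key}}
Let $y_i,w_i,p_i$ be the quantities of pass $i$, and let $g_i=f'(y_i,\xi)$. Let $P_i,W_i$ be the values after that pass, with $P_0=0$ and $W_0=0$. Put
\[
c_i=\frac{P_{i-1}}{1+W_{i-1}},\qquad H=\sum_iw_i\|c_i\|^2 ,
\]
so that $y_i=x-4\eta c_i$. We bound the two sums in $\ip Pd=\sum_i\ip{p_i}{x-y_i}+\sum_i\ip{p_i}{y_i-u}$ separately.

\emph{The first sum.} Let $\Phi_i=\|P_i\|^2/(1+W_i)$. Expanding $P_i=(1+W_i)c_i+(p_i-w_ic_i)$ gives
\[
\Phi_i=\Phi_{i-1}-w_i\|c_i\|^2+2\ip{p_i}{c_i}+\frac{\|p_i-w_ic_i\|^2}{1+W_i}.
\]
We have $\|p_i-w_ic_i\|^2\le3\|p_i\|^2+\frac32w_i^2\|c_i\|^2$ and $w_i/(1+W_i)\le\frac12$. Hence
\[
2\ip{p_i}{c_i}\ge\Phi_i-\Phi_{i-1}+\tfrac14w_i\|c_i\|^2-3\|p_i\|^2 .
\]
The final value of $\Phi_i$ is at least $\|P\|^2/2$. Summing and multiplying by $2\eta$, we obtain
\begin{equation}\label{eq:first}
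\sum_i\ip{p_i}{x-y_i}\ge\eta\big(\|P\|^2+\tfrac12H-6S\big).
\end{equation}

\emph{The second sum.} Let $v_i=u+8\eta p_i$. Since $\|v_i-u\|\le8\eta\lambda\le r$, we can apply \eqref{eq:upper} at $v_i$. Together with weak convexity at $y_i$ and at $u$, it gives
\begin{align*}
\ip{g_i}{y_i-v_i}&\ge f(y_i,\xi)-f(v_i,\xi)-\tfrac\tau2\|y_i-v_i\|^2\\
&\ge\ip g{y_i-u}-8\eta L\|p_i\|-\nu-\tfrac\tau2\big(\|y_i-u\|^2+\|y_i-v_i\|^2\big).
\end{align*}
From $y_i-u=d-4\eta c_i$ we get $\ip g{y_i-u}\ge\ip gd-4\eta L\|c_i\|$ and
\[
\tfrac12\big(\|y_i-u\|^2+\|y_i-v_i\|^2\big)\le2D^2+48\eta^2\|c_i\|^2+128\eta^2\|p_i\|^2 .
\]
Multiply by $w_i$, use $w_i\ip{g_i}{v_i-u}=8\eta\|p_i\|^2$, and sum. Because $W\le1$, we have $\sum_iw_i\|c_i\|\le\sqrt H$ and $\sum_iw_i\|p_i\|\le\sqrt S$. Therefore
\[
\sum_i\ip{p_i}{y_i-u}\ge8\eta S+W\ip gd-4\eta L\sqrt H-8\eta L\sqrt S-\nu-2\tau D^2-\tau\eta^2(48H+128S).
\]
Now use $4L\sqrt H\le H/4+16L^2$, $8L\sqrt S\le S/2+32L^2$ and $\tau\eta\le1/256$. The result is
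\begin{equation}\label{eq:second}
\sum_i\ip{p_i}{y_i-u}\ge W\ip gd+\eta\big(7S-\tfrac12H\big)-48\eta L^2-\nu-2\tau D^2 .
\end{equation}
Adding \eqref{eq:first} and \eqref{eq:second} proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:descent}}
Fix $x\in\Lc$ and take $g,L,\nu$ from \textbf{C2}. Put
\[
Q=\|P\|^2+S,\qquad X=V(x^+)-V(x)+\tfrac18\rho\eta^2Q,\qquad q=\rho d-\E g\in\partial\omega(u).
\]
Then $\|q\|^2\le2s^2+2\bar L^2\le8M$. Since $M\ge\rho\Delta$, we also have $\eta\rho\le10^{-4}\theta^{-2}$. In particular, $\eta\tau$ and $\eta\kappa$ are at most $1/256$.

\emph{The outer step.} Let $z=d-\eta(P+q)$. We have $(x-x^+)/\eta-P\in\partial\omega(x^+)$, so hypomonotonicity of $\partial\omega$ gives $(1-\eta\kappa)\|x^+-u\|\le\|z\|$. It follows that
\[
\|x^+-u\|^2\le(1+3\eta\kappa)\|z\|^2\le\|z\|^2+4\eta\kappa D^2+12\eta^3\kappa\|P+q\|^2 .
\]
Expand $\|z\|^2$, and use $\|P+q\|^2\le\frac43\|P\|^2+4\|q\|^2$ and \eqref{eq:env}. This gives
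\begin{equation}\label{eq:outer}
V(x^+)-V(x)\le\rho\Big[-\eta\ip{P+q}d+2\eta\kappa D^2+\tfrac34\eta^2\|P\|^2+3\eta^2\|q\|^2\Big].
\end{equation}

\emph{The deterministic bound.} Before the last pass, $\eta^2(\|P\|^2+S)<R^2$, and the last pass has $\eta\|p\|\le R$. So at termination $\eta\|P\|\le2R$ and $\eta^2Q\le5R^2$. Moreover, $D\le40\theta R$, which gives $2\eta\kappa D\le R$. Also $\eta^2\|q\|^2\le8\eta\cdot\eta M\le8\Delta/(10^8\theta^4\rho)\le R^2$. Substituting in \eqref{eq:outer},
\[
X\le\rho(4RD+7R^2)\le167\theta\rho R^2\le\frac\Delta{2\theta}=:B .
\]

\emph{The bound by $A+Y$.} If $W<1$, then the second exit test holds, so $\eta^2Q\ge R^2$. In all cases, therefore,
\[
\eta(1-W)\ip gd\le\tfrac18\eta^2Q+2\eta^2L^2D^2/R^2 .
\]
Insert \textbf{Lemma \ref{lem:key}} and this inequality into \eqref{eq:outer}, and use $\|P\|^2\le Q$. The coefficient of $\rho\eta^2Q$ becomes $-1+\frac34+\frac18=-\frac18$. Thus
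\[
X\le-\rho\eta\ip{g+q}d+2\rho\eta(\tau+\kappa)D^2+Y,\qquad
Y:=\rho\eta\nu+\rho\eta^2\Big[\Big(48+\frac{2D^2}{R^2}\Big)L^2+3\|q\|^2\Big].
\]
Since $\E g+q=\rho d$ and $\tau+\kappa\le\rho/4$, we get $X\le A+Y$ with $A:=-\eta s^2/2-\rho\eta\ip{g-\E g}d$.

\emph{The moments.} We have $\E A=-\eta s^2/2$ and $\E A^2\le\eta^2s^2(s^2/4+\bar L^2)\le\eta^2s^2M$. Using $\rho R^2=\Delta/(400\theta^2)$,
\begin{align*}
3\E Y&\le3\rho\eta\mu+3\rho\eta^2(54\bar L^2+6s^2)+\frac{6\eta^2s^2\bar L^2}{\rho R^2}\\
&\le3\rho\eta\mu+162\rho\eta^2L_0^2+\eta^2s^2\Big(162\rho L_1^2+18\rho+\frac{2400\theta^2M}\Delta\Big).
\end{align*}
Because $162\rho L_1^2+18\rho\le41M/\Delta$, we conclude that
\[
\E[A+A^2/B+3Y]\le-\frac{\eta s^2}2+\frac{2443\theta^2M\eta}\Delta\,\eta s^2+162\rho\eta^2L_0^2+3\rho\eta\mu .
\]
By \eqref{eq:par}, the second term is at most $\eta s^2/4$, so the right side is at most $h(x)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
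By \eqref{eq:par}, both $162\rho\eta^2L_0^2K$ and $3\rho\eta\mu K$ are at most $\Delta/4$. Let $Q_k$ be the final value of $\|P\|^2+S$ in iteration $k$. Work on the event given by \textbf{Lemmas \ref{lem:conc}} and \textbf{\ref{lem:descent}}. Whenever $t\le K$ and $x^1,\dots,x^t\in\Lc$,
\[
V(x^{t+1})+\frac\eta4\sum_{k=1}^t\|\nabla V(x^k)\|^2+\frac{\rho\eta^2}8\sum_{k=1}^tQ_k\le V(x^1)+\frac\Delta4+\frac\Delta4+\frac\Delta2\le2\Delta .
\]
In particular $x^{t+1}\in\Lc$, so by induction the inequality holds for $t=K$. The average squared gradient is then at most $8\Delta/(\eta K)$, which equals the stated maximum.

Let $N_k$ be the number of passes in iteration $k$. If $r\ge8R$, then $\eta\lambda=R$. The first pass then gives $W=1$ or $\eta\|P\|=R$, so $N_k=1$. Otherwise $\eta\lambda=r/8$, and $Q_k\ge(N_k-1)\lambda^2$ gives
\[
\sum_{k=1}^K(N_k-1)\le\frac{64\eta^2}{r^2}\sum_{k=1}^KQ_k\le\frac{1024\Delta}{\rho r^2}.
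\]
This proves the bound on the number of evaluations. \qed

\section{Proof of results in Section \ref{sec:lower}}

\subsection{Proof of Theorem \ref{thm:lower}}
\emph{Upper bound.} Apply \textbf{Theorem \ref{thm:main}} with $\theta=2$ and with $K$ large enough to make the average at most $\vep^2/10$. In the stated regime, $K=\Oc(\rho\Delta L_0^2/\vep^4)$ suffices. Abort if the bound on evaluations is exceeded, and otherwise return a uniformly chosen iterate. By Markov's inequality, the failure probability is at most $e^{-2}+1/10<1/4$.

\emph{The first term.} We use the following result of Li and Pan \cite[Theorem 3.1]{LP}. Let $0<\vep'\le\min\{G,\sqrt{\tau\Delta}\}/512$ and $\Delta\le(G^2/\tau)\exp(G^2/(200\vep'^2))$. Consider $G$-Lipschitz, $\tau$-weakly convex functions of arbitrary dimension with $f(0)-\inf f\le\Delta$. Any randomized first-order algorithm that achieves $\|\nabla f_{1/(2\tau)}\|\le\vep'$ on this class with a fixed positive probability needs at least $2^{-29}\tau G^2\Delta/\vep'^4$ queries.

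Take $G=L_0$ and $\tau=\rho/4$. Viewed as noiseless problems, these functions belong to $\mathcal P(\rho,\Delta,L_0,r)$ for every $r$. By \textbf{Remark \ref{rem:rho}}, $\|\nabla f_{1/(2\tau)}\|\le2\|\nabla V\|$. The result applies with $\vep'=2\vep$ and gives $N(\vep)=\Omega(\rho\Delta L_0^2/\vep^4)$.

\emph{The second term.} Let $n=\lfloor\Delta/(2\rho r^2)\rfloor$. We may assume $n\ge16$, since otherwise the first term dominates. Put $\beta=\sqrt{2\Delta/(\rho n)}\ge2r$. Draw $\zeta$ uniformly from $\{\pm1\}^n$, let $x^\star=\beta\zeta$, and consider the noiseless convex function
\[
f(x)=L_0\max\big\{\|x-x^\star\|,\ 3\sqrt n\,(\|x-x^\star\|_\infty-\beta/2)\big\}.
\]
Its minimum is $f(x^\star)=0$, so $V(0)\le\frac\rho2\|x^\star\|^2=\Delta$. Since $f\ge L_0\|\cdot-x^\star\|$, every subgradient at a point other than $x^\star$ has norm at least $L_0$. Consequently,
\begin{equation}\label{eq:sharp}
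\|\nabla V(x)\|<L_0\quad\Longrightarrow\quad\hat x=x^\star\ \text{ and }\ \|\nabla V(x)\|=\rho\|x-x^\star\| .
\end{equation}
This applies to all $x\in\Lc$. On the ball of radius $r$ around $x^\star$ we have $f=L_0\|\cdot-x^\star\|$. Hence the problem belongs to $\mathcal P(\rho,\Delta,L_0,r)$.

We now adapt the sign-revealing argument of \cite{GKNS}. For a query $x$, order the coordinates by decreasing $|x_i|$, breaking ties by index. If $\|x-x^\star\|_\infty\ge\beta$, the second entry of the maximum is strictly larger than the first. In that case the oracle returns the subgradient $3L_0\sqrt n\operatorname{sign}(x_i-x_i^\star)\mathbf e_i$, where $i$ is the first coordinate in this order that attains $\|x-x^\star\|_\infty$. Elsewhere it returns the subgradient of least norm.

At each query, reveal the hidden signs in this order until one of them satisfies $\zeta_ix_i\le0$, or none remain. If such an $i$ is found, then $|x_i-x^\star_i|=|x_i|+\beta\ge\beta$, and every later coordinate $j$ has $|x_j-x_j^\star|\le|x_i|+\beta$. So the oracle's answer is always determined by the revealed signs. Given the history, the hidden signs remain independent and uniform, and each query reveals at most two signs in expectation.

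After at most $n/16$ queries, Markov's inequality shows that at least $n/2$ signs are still hidden with probability at least $3/4$. Condition on such a history and on the output $x$. By symmetry, with probability at least $1/2$, at least half of the hidden coordinates satisfy $\zeta_ix_i\le0$. Thus, with probability at least $3/8$,
\[
\rho^2\|x-x^\star\|^2\ge\rho^2n\beta^2/4=\rho\Delta/2>\vep^2 .
\]
By \eqref{eq:sharp}, the algorithm fails on this event. Some fixed $\zeta$ therefore has failure probability at least $3/8$, and $N(\vep)>n/16$. \qed

\subsection{Proof of Proposition \ref{prop:sample}}
Let $n=4(N+1)$ and $p=1/n$. The open balls of radius $\sqrt{\Delta/\rho}$ around the points $\sqrt{2\Delta/\rho}\,\mathbf e_j$, $j=1,\dots,n$, are disjoint. Choose $x^\star$ uniformly among these centers, and let $f(x)=L_0\|x-x^\star\|$. Take a smooth function $\chi$ that vanishes on $[0,r]$ and equals $1$ on $[2r,\infty)$. For $\xi\sim\operatorname{Bernoulli}(p)$, define
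\[
f(x,\xi)=f(x)\big[1+(\xi/p-1)\chi(\|x-x^\star\|)\big].
\]
The oracle returns the gradient of this function for $x\ne x^\star$, and $0$ at $x^\star$. Values and subgradients are unbiased, so \textbf{B1} holds. As before, $V(0)\le\Delta$ and \eqref{eq:sharp} holds. The samples equal $f$ within distance $r$ of $x^\star$, so \textbf{C2} holds as well. By \eqref{eq:sharp}, a successful output must lie in the ball around $x^\star$.

With probability at least $1-Np$, all samples equal $0$. On that event, every query outside the ball around $x^\star$ receives value $0$ and gradient $0$. Consider the queries and the output that the algorithm produces when all answers are zero. They are independent of $x^\star$ and meet at most $N+1$ of the balls. The success probability is therefore at most $Np+(N+1)/n\le1/2$, and the same bound holds for some fixed $x^\star$. \qed

\end{document}
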